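\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\S{\Sigma}
\def\F{{\mathbb F}}
\def\om{\omega}
\def\eps{\varepsilon}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\cC{{\mathcal C}}
\def\sh{\rightsquigarrow}
\DeclareMathOperator{\supp}{supp}
\newcommand{\fr}[2]{\langle #1;#2\rangle}

\title[The Redundancy of Grain-Detecting Codes]{The Redundancy of Grain-Detecting Codes and the Kashyap--Z\'emor Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study binary codes for the grain-error model of Mazumdar, Barg and Kashyap, with non-overlapping grains of length at most two. We prove that the minimum redundancy of a length-$n$ code that detects any number of grain errors, or any fixed positive fraction of them, is $\frac32\log_2 n+O(\log\log n)$. The best previous lower bound was $\frac12\log_2 n$. We also prove the two fractional covering conjectures of Kashyap and Z\'emor on grain-correcting codes, for every number of errors.
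\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the model of granular magnetic media due to Mazumdar, Barg and Kashyap \cite{MBK11}, a binary word is written onto a row of $n$ cells. Some disjoint pairs of adjacent cells lie within a single \emph{grain}, and in each such pair the second cell takes the value of the first. Neither the writer nor the reader knows where these pairs are. The two basic questions are how large a code can be if it must \emph{correct} the effect of $t$ such grains, and how large if it must only \emph{detect} it.

For correction, Kashyap and Z\'emor \cite{KZ13} adapted the fractional covering method of Kulkarni and Kiyavash \cite{KK12}. They conjectured that two explicit weight functions are fractional coverings for every $t$ \cite[Conjectures~3.1 and~4.1]{KZ13}, and proved this for $t\le3$. Gabrys, Yaakobi and Dolecek \cite{GYD15} obtained the stronger of the two resulting bounds for overlapping grains. As they point out, this does not imply the bound for non-overlapping grains. To our knowledge, both conjectures have remained open for $t\ge4$.

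For detection, Sharov and Roth gave codes of redundancy $\frac32\log_2n+O(1)$ that detect any number of grain errors \cite{SR14}, and proved a lower bound of $\frac12\log_2n$ \cite{SR15}. The lower bound equals the cost of detecting all errors on the Z-channel. A factor of $n$ in the size of an optimal code was thus left undecided.

Our main result reduces this factor to $O(\log^{5/2}n)$. We show that for $2\le t\le n/2$, every binary code that detects $t$ grain errors has redundancy at least
$$
\tfrac32\log_2t-\tfrac52\log_2\log_2t-O(1).
$$
When $t$ is unrestricted or linear in $n$, the optimal redundancy is therefore asymptotic to $\frac32\log_2n$, three times that of the Z-channel. No fractional covering by cliques can give more than $\log_2n$ here, so a different method is needed. Our second result proves both conjectures of \cite{KZ13} for all $n$ and $t$.

The exponent $\frac32$ is familiar from the Erd\H{o}s--Moser problem, solved by S\'ark\"ozy and Szemer\'edi \cite{SS65} and in exact form by Stanley \cite{Sta80}. Stanley's theorem would settle the detection problem if a word could pass through the medium arbitrarily many times. The difficulty is that it passes through only once. We get around this with the rank method of Haemers \cite{Hae79}, in the directed form used for Sperner capacity \cite{CFGLS93}, \cite{Blo93}, \cite{Alo98}. It lets us exploit a rearrangement that would need many passes, provided that its matrix is a short product of one-pass matrices and their inverses. Such products are turned into block matrices by a standard device from algebraic complexity (cf.\ \cite{Val79}).

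Section~\ref{sec:defs} fixes notation. The bound on detecting codes is proved in Section~\ref{sec:D}. The conjectures are proved in Section~\ref{sec:M}, which is independent of Section~\ref{sec:D}. Section~\ref{sec:conclusion} discusses extensions and what remains open. Two binomial estimates are deferred to Appendix~A.

\section{Definitions and Notation}\label{sec:defs}

Let $\S=\{0,1\}$ and $[m]=\{1,\ldots,m\}$. A \emph{grain pattern} is a set $E\subseteq\{2,\ldots,n\}$ with no two consecutive elements. It turns $\x\in\S^n$ into the word $\phi_E(\x)$ whose $j$th bit is $x_{j-1}$ for $j\in E$, and $x_j$ otherwise. Put $\Phi_t(\x)=\{\phi_E(\x):|E|\le t\}$.

A code $\cC\subseteq\S^n$ is \emph{$t$-grain-correcting} if the sets $\Phi_t(\x)$, $\x\in\cC$, are pairwise disjoint. It is \emph{$t$-grain-detecting} if $\Phi_t(\x)\cap\cC=\{\x\}$ for all $\x\in\cC$. The largest sizes of such codes are denoted by $M(n,t)$ and $D(n,t)$, respectively. The \emph{redundancy} of $\cC$ is $n-\log_2|\cC|$. Taking $t=\lfloor n/2\rfloor$ allows every grain pattern.

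The \emph{derivative} of $\x$ is $\x'=(x'_2,\ldots,x'_n)$, where $x'_j=x_{j-1}\oplus x_j$. Its support and Hamming weight are $\supp(\x')$ and $\om(\x')$. An element $j\in E$ has no effect if $x'_j=0$. If $x'_j=1$, it complements $x'_j$, and also $x'_{j+1}$ when $j<n$. The members of $\Phi_t(\x)$ correspond bijectively to the grain patterns $E\subseteq\supp(\x')$ with $|E|\le t$.

Accordingly, for binary words $u,v$ of the same length $L$, we write $u\to v$ if $v$ is obtained from $u$ by choosing disjoint pairs of adjacent positions, possibly none, and applying to each pair either a \emph{shift} $10\mapsto01$ or a \emph{merge} $11\mapsto00$. We write $u\sh v$ if only shifts are used. The following facts are immediate.
\begin{itemize}
\item[(F1)] If $u\to v$ and $\tilde u\to\tilde v$, then the concatenations satisfy $u\tilde u\to v\tilde v$.
\item[(F2)] Let $\sigma(u)=\sum_{j=1}^L(L+1-j)u_j$. If $u\to v$ and $u\ne v$, then $\sigma(v)<\sigma(u)$.
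\item[(F3)] $u\sh v$ if and only if $\bar v\sh\bar u$, where the bar denotes bitwise complement.
\end{itemize}
A set of words is \emph{free} if it contains no two distinct words $u,v$ with $u\to v$.

Up to its constant, the next bound is from \cite{SR14}. We include a proof for completeness.

\begin{proposition}\label{prop:lower}
For all $n\ge2$ and all $t$, we have $D(n,t)\ge 2^n/(3n^{3/2})$.
\end{proposition}
\begin{proof}
A grain pattern that changes $\x$ lowers $\sigma(\x')$, so every level set of $\x\mapsto\sigma(\x')$ is a detecting code. For uniformly random $\x$, the variance of $\sigma(\x')$ is at most $n^3/12$. By Chebyshev's inequality, $\sigma(\x')$ is within $n^{3/2}/2$ of its mean with probability at least $2/3$. This range contains at most $2n^{3/2}$ integers.
\end{proof}

\section{An Upper Bound on $D(n,t)$}\label{sec:D}

\begin{theorem}\label{thm:D}
There is an absolute constant $K$ such that, for all integers $n,t$ with $2\le t\le n/2$,
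$$
D(n,t)\le K\,\frac{2^n(\log_2t)^{5/2}}{t^{3/2}}.
$$
Hence, for each fixed $\tau\in(0,\frac12]$, the minimum redundancy of a binary $\lfloor\tau n\rfloor$-grain-detecting code of length $n$ is $\frac32\log_2n+O(\log\log n)$.
\end{theorem}

The second statement follows from the first and Proposition~\ref{prop:lower}. For the first, split a $t$-grain-detecting code into $2^{n-2t+1}$ classes according to $x_1$ and $x'_{2t+1},\ldots,x'_n$. Within a class, the words $(x'_2,\ldots,x'_{2t})$ form a free set, since fewer than $t$ disjoint pairs fit into $2t-1$ positions. It is therefore enough to prove the following.

\begin{proposition}\label{prop:free}
A free subset of $\S^N$ has size $O\bigl(2^NN^{-3/2}\log^{5/2}N\bigr)$.
\end{proposition}

Here is the plan. We cut each word into $m=O(\log N)$ blocks, and attach a partial map $\pi_c$ to the $c$th block. A rank argument finds two words $\y,\z$ in the set such that $y_c=\pi_c(z_c)$ in some blocks and $y_c\to z_c$ in all the others. A counting argument then lets us replace each block $z_c$ of the first kind by a word $v_c\neq y_c$ with $y_c\to v_c$, without leaving the set. This contradicts freeness.

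\subsection{A Rank Argument}

All linear algebra is over $\F_2$. Consider the vector space with basis $\{[u]:u\in\S^L\}$. A linear map $A$ on this space is \emph{admissible} if each $A[u]$ is a sum, possibly empty, of vectors $[v]$ with $u\to v$. It is \emph{shift-admissible} if the same holds with $u\sh v$. We call an admissible map \emph{unipotent} if its diagonal entries all equal $1$. By (F2), such a map is triangular and invertible.

A \emph{partial injection} $\pi$ of $\S^L$ is a one-to-one map from a subset of $\S^L$ into $\S^L$. Its matrix sends $[u]$ to $[\pi(u)]$ if $u$ is in the domain, and to $0$ otherwise. We say that $\pi$ has \emph{cost at most $r$} if its matrix is a product of $r$ factors, each either admissible or the inverse of a unipotent admissible map. The cost of a composition is at most the sum of the costs. By (F1), cost does not increase when $\pi$ is applied to a fixed interval of positions in a longer word.

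Let $B=\S^L$. We identify $\y=(y_1,\ldots,y_m)\in B^m$ with the concatenation of its blocks.

\begin{lemma}\label{lem:rank}
Let $r\ge1$, and let $\pi_1,\ldots,\pi_m$ be partial injections of $B$, each of cost at most $r$ and each defined on at least $\gamma|B|$ words. Let $W\subseteq B^m$ be free, with
\begin{equation}\label{eq:large}
|W|>(rm+1)\Bigl(1-\frac{\gamma}{r+1}\Bigr)^m|B|^m.
\end{equation}
Then there are $\y,\z\in W$ and a non-empty $J\subseteq[m]$ such that $y_c=\pi_c(z_c)$ for $c\in J$, and $y_c\to z_c$ for $c\notin J$.
\end{lemma}

\begin{proof}
Fix $c$. Inserting identity factors, write the matrix of $\pi_c$ as $T_r^{-1}Q_r\cdots T_1^{-1}Q_1$, where all $Q_i$ and $T_i$ are admissible and the $T_i$ are unipotent. Let $T_0$ be the identity. Take $r+1$ copies of our vector space, indexed by $0,\ldots,r$, and let $(i,f)$ denote the vector $f$ in copy $i$. On their direct sum, define $A_c$ by
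\begin{align*}
A_c(i,[u])&=(i,T_i[u])+(i+1,Q_{i+1}[u])\qquad(0\le i<r),\\
A_c(r,[u])&=(r,T_r[u])+(0,[\pi_c^{-1}(u)]).
\end{align*}
The last term is omitted if $u$ is not in the image of $\pi_c$. All diagonal entries of $A_c$ equal $1$.

For $b$ in the domain of $\pi_c$, set $f_0=[b]$ and $f_i=T_i^{-1}Q_if_{i-1}$. Then $f_r=[\pi_c(b)]$, and the terms of $A_c\sum_i(i,f_i)$ cancel in pairs. These kernel vectors are linearly independent, as their components in copy $0$ show. Hence $A_c$ has rank at most $(r+1-\gamma)|B|$, and $A=A_1\otimes\cdots\otimes A_m$ has rank at most $(r+1-\gamma)^m|B|^m$.

Choose a set $\Lambda\subseteq\{0,\ldots,r\}^m$ of at least $(r+1)^m/(rm+1)$ vectors, all with the same coordinate sum. By \eqref{eq:large}, $|\Lambda\times W|$ exceeds the rank of $A$. So the principal submatrix of $A$ indexed by $\Lambda\times W$ is not the identity. It thus has a non-zero entry in some column $(\kappa,\y)$ and a different row $(\lambda,\z)$.

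Let $J=\{c:\kappa_c=r,\ \lambda_c=0\}$. By the definition of $A_c$, we have $y_c=\pi_c(z_c)$ for $c\in J$, while $\kappa_c\le\lambda_c$ and $y_c\to z_c$ for $c\notin J$. If $J$ were empty, equality of the coordinate sums would force $\kappa=\lambda$. Then $\y\ne\z$ and $\y\to\z$, which is impossible in a free set.
\end{proof}

\subsection{Moving a Symbol Across a Word}

We next show that a symbol can be carried over any distance at bounded cost. A word with $k$ zeros can be written uniquely as
$$
1^{\rho_0}\,0\,1^{\rho_1}\,0\cdots0\,1^{\rho_k},\qquad \rho_i=2a_i+\eps_i,\quad a_i\ge0,\quad\eps_i\in\S.
$$
We refer to $1^{\rho_i}$ as \emph{run $i$}, even if it is empty. We call $a=(a_0,\ldots,a_k)$ the \emph{frame} of the word and $\eps=\eps_0\cdots\eps_k$ its \emph{parity word}, and we denote the word by $\fr a\eps$.

Any collection of non-empty runs, not including run $k$, can each pass one $1$ to the next run in a single step $\sh$. Indeed, this only requires exchanging the last $1$ of each such run with the $0$ that follows it, and these pairs are disjoint. Since odd runs are non-empty, we obtain a fourth fact.
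\begin{itemize}
\item[(F4)] Suppose that $\tilde\eps$ arises from $\eps$ by simultaneously moving some $1$s one place to the right, so that all the $1$s still occupy distinct positions of the word. Then $\fr a\eps\sh\fr a{\tilde\eps}$.
\end{itemize}
Note that adjacent $1$s of the parity word may move together, although adjacent $1$s of the word itself may not.

\begin{lemma}\label{lem:move}
A partial injection $\pi$ of $\S^L$ has cost at most $3$ in each of the following cases. The words $p,s,\eps$ and the frame $a$ may depend on the word being mapped.
\begin{itemize}
\item[(a)] Every word in the domain is mapped by a rule $p\,1\,s\,0\mapsto p\,s\,0\,1$.
\item[(b)] Every word in the domain is mapped by a rule $p\,s\,1\,0\mapsto p\,0\,s\,1$.
\item[(c)] Every word in the domain is mapped by a rule $\fr a{1\,\eps\,0}\mapsto\fr a{\eps\,0\,1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)\ We write the matrix of $\pi$ as $PT^{-1}Q$, with $P,T,Q$ shift-admissible and $T$ unipotent. Identify a parity word $\eps_0\cdots\eps_k$ with the monomial $\prod_iY_i^{\eps_i}$ in the algebra
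$$
\F_2[Y_0,\ldots,Y_k]/(Y_0^2,\ldots,Y_k^2).
$$
For a homogeneous element $f$, let $\fr af$ be the sum of the basis vectors of the words that have frame $a$ and a monomial of $f$ as parity word. Since $(Y_i+Y_{i+1})^2=0$, the substitution
$$
Y_i\mapsto Y_i+Y_{i+1}\quad(i<k),\qquad Y_k\mapsto Y_k
$$
defines a degree-preserving algebra homomorphism $\psi$. Put $T\fr af=\fr a{\psi(f)}$ for every frame $a$. Expanding the product and using (F4), we see that $T$ is shift-admissible and unipotent.

Let $b=p1s0$ be in the domain of $\pi$, with $k$ zeros, and let the displayed $1$ lie in run $j$. Then $j<k$. Let $a$ and $f$ be the frame and the monomial of the shorter word $ps0$. This word ends in $0$, so $a_k=0$ and $Y_k$ does not divide $f$. Define
$$
Q[b]=\fr a{Y_{j+1}\psi(f)},
$$
and put $Q[b]=0$ for $b$ outside the domain.

Each term of $Q[b]$ is obtained from $b$ by passing one $1$ from run $j$ to run $j+1$, and one $1$ from each of some other odd runs to its successor. Run $j$ never has to pass two $1$s: if $Y_j$ divides $f$, then the factor $Y_{j+1}(Y_j+Y_{j+1})$ equals $Y_jY_{j+1}$. So $Q$ is shift-admissible.

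By telescoping, $\psi(Y_{j+1}+\cdots+Y_k)=Y_{j+1}$. Therefore
$$
T^{-1}Q[b]=\fr a{(Y_{j+1}+\cdots+Y_k)f}.
$$
The only word in this sum that ends in $1$ is the one given by $Y_kf$, namely $ps01$. Taking $P$ to be the diagonal projection onto the words ending in $1$, we get $PT^{-1}Q[b]=[\pi(b)]$.

(b)\ The partial injection $\overline{\pi(b)}\mapsto\bar b$ is of type (a), so its matrix is $PT^{-1}Q$ as above. Let $C$ be the permutation matrix of complementation, and put $A^\circ=CA^{\mathsf T}C$. The matrix of $\pi$ is then $(PT^{-1}Q)^\circ=Q^\circ(T^\circ)^{-1}P^\circ$. By (F3), the maps $P^\circ,T^\circ,Q^\circ$ are shift-admissible, and $T^\circ$ is unipotent.

(c)\ The words of length $L$ with a given frame correspond bijectively to all parity words of a certain length and weight. On these parity words, $\pi$ is of type (a). The three maps supplied by (a) preserve weight, and by (F4) they remain shift-admissible when transferred to the words with that frame. Now take direct sums over all frames.
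\end{proof}

\subsection{The Block Map}

From now on, $\ell$ is a sufficiently large even integer and $B=\S^{2\ell+2}$. Our map acts on blocks of the form $u\,0\,w\,1$, with $u,w\in\S^\ell$.

Let $G$ be the set of $w\in\S^\ell$ that begin and end with $0$, and whose parity word contains at least $\ell/32$ occurrences of $10$. Each occurrence of $0100$ in $w$ gives a separate occurrence of $10$ in its parity word. In a random word beginning and ending with $0$, the number of occurrences of $0100$ has mean $\ell/16+O(1)$ and variance $O(\ell)$. By Chebyshev's inequality,
\begin{equation}\label{eq:G}
|G|\ge2^{\ell-3}.
\end{equation}
Every $w\in G$ has the form $\fr a{0\,\eps\,0}$, and we put $w^*=\fr a{\eps\,0\,0}$. Thus $w^*$ is obtained by moving every $1$ of the parity word one place to the \emph{left}. The map $w\mapsto w^*$ is injective, $w^*$ ends in $0$, and
\begin{equation}\label{eq:star}
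1\,w=\fr a{1\,\eps\,0},\qquad w^*\,1=\fr a{\eps\,0\,1}.
\end{equation}

A \emph{site} of $u\in\S^\ell$ is an index $q\in[\ell/2]$ with $u_{2q-1}u_{2q}=11$. Given a site, write $u=p\,11\,s$ with $p$ of length $2q-2$, and put $u^q=p\,00\,s$. A \emph{marking} is a set $U\subseteq\S^\ell$, together with a site $q(u)$ for each $u\in U$, such that each of the four maps
\begin{equation}\label{eq:four}
u\mapsto p1s,\qquad u\mapsto ps,\qquad u\mapsto p0s,\qquad u\mapsto p00s
\end{equation}
is injective on $U$.

\begin{lemma}\label{lem:pi}
For any marking, the partial injection of $B$ given by
$$
\pi(u\,0\,w\,1)=u^{q(u)}\,0\,w^*\,1\qquad(u\in U,\ w\in G)
$$
has cost at most $16$.
\end{lemma}

\begin{proof}
The map $\pi$ is the composition of the six steps below. On the right we list the part of Lemma~\ref{lem:move} that is used, and the positions to which it is applied.
\begin{align*}
p\,11\,s\,0\,w\,1
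&\mapsto p\,1\,s\,0\,1\,w\,1 &&\text{(a), positions }1,\ldots,\ell+1,\\
&\mapsto p\,1\,s\,0\,w^*\,1\,1 &&\text{(c) and \eqref{eq:star}, positions }\ell+1,\ldots,2\ell+1,\\
&\mapsto p\,s\,0\,w^*\,1\,1\,1 &&\text{(a), positions }1,\ldots,2\ell,\\
&\mapsto p\,s\,0\,w^*\,1\,0\,0 &&\text{a merge in the last two positions},\\
&\mapsto p\,0\,s\,0\,w^*\,1\,0 &&\text{(b), positions }1,\ldots,2\ell+1,\\
&\mapsto p\,00\,s\,0\,w^*\,1 &&\text{(b), all positions}.
\end{align*}
Each step is well defined and injective on its interval, because $w\mapsto w^*$ and the maps \eqref{eq:four} are injective. The merge has cost $1$, and the other five steps have cost at most $3$ each.
\end{proof}

\subsection{A Counting Argument}

Let $S\subseteq B$ be free. Consider triples $(u,q,w)$ in which $q$ is a site of $u$, $w\in G$, and $u\,0\,w\,1\in S$. Call such a triple \emph{stranded} if there is no $v\in S$ with
$$
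u^q\,0\,w^*\,1\to v\quad\text{and}\quad v\ne u^q\,0\,w^*\,1.
$$
There can be of order $\ell\,4^\ell$ choices for $(u,q,w)$ in all, so the next lemma is where the exponent $\frac32$ enters.

\begin{lemma}\label{lem:stranded}
A free set $S\subseteq B$ has at most $32\cdot4^\ell/\sqrt\ell$ stranded triples.
\end{lemma}

\begin{proof}
A \emph{trace} of $w=\fr a\eta\in G$ is a pair $(a,e)$, where $e$ is obtained from $\eta$ by deleting a $0$ that directly follows a $1$. Different such deletions give different words, so $w$ has at least $\ell/32$ traces. A trace is determined by the word $\fr a{e\,0}\in\S^\ell$, so there are at most $2^\ell$ traces altogether.

Suppose that $w,\tilde w\in G$ share a trace $(a,e)$. Their parity words are obtained from $e$ by inserting a $0$ directly after the $i$th and the $j$th $1$, respectively, for some $i,j\ge1$. If the $h$th $1$ of $e$ is in position $n_h$, then in the parity words of $w$, $w^*$ and $\tilde w$ the $h$th $1$ is in position
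$$
n_h+\mathbf 1_{h>i},\qquad n_h+\mathbf 1_{h>i}-1,\qquad n_h+\mathbf 1_{h>j},
$$
respectively. By (F4), and by looking at $h=1$,
\begin{equation}\label{eq:dich}
w\to\tilde w\ \text{ if }j\le i,\qquad\text{while}\qquad w^*\to\tilde w\ \text{ and }\ w^*\ne\tilde w\ \text{ if }j>i.
\end{equation}
In particular, $w\to\tilde w$ or $\tilde w\to w$. As $S$ is free, for each $u$ and each trace $\theta$ there is at most one $w\in G$ with trace $\theta$ and $u\,0\,w\,1\in S$.

For a trace $\theta$, let $X_\theta$ be the set of $u\in\S^\ell$ with the following property: merging some of the sites of $u$, possibly none, gives a word $\tilde u$ such that $\tilde u\,0\,\tilde w\,1\in S$ for some $\tilde w\in G$ with trace $\theta$. Let $\partial X_\theta$ be the set of pairs $(u,q)$, with $q$ a site of $u$, such that $u\in X_\theta$ and $u^q\notin X_\theta$.

We claim that if $(u,q,w)$ is stranded and $\theta$ is a trace of $w$, then $(u,q)\in\partial X_\theta$. Certainly $u\in X_\theta$. Suppose that $u^q\in X_\theta$, with witness $v=\tilde u\,0\,\tilde w\,1\in S$. Then $u^q\to\tilde u$, and also $u\to\tilde u\ne u$. In the first case of \eqref{eq:dich}, we get $u\,0\,w\,1\to v$, contrary to freeness. In the second case, $v$ shows that the triple is not stranded. This proves the claim. Since $u$ and $\theta$ determine $w$, it follows that
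\begin{equation}\label{eq:count}
\frac{\ell}{32}\cdot\#\{\text{stranded triples}\}\le\sum_\theta|\partial X_\theta|.
\end{equation}

To bound $|\partial X_\theta|$, partition $\S^\ell$ by specifying which pairs $u_{2q-1}u_{2q}$ equal $01$ and which equal $10$. Each class is a cube $\{00,11\}^d$ with $d\le\ell/2$, and it meets $X_\theta$ in an up-set $X$. Let $s(u)$ be the number of sites of $u$. The cube has $\sum_{u\in X}s(u)$ edges whose upper end is in $X$, and $\sum_{u\in X}(d-s(u))$ of these also have their lower end in $X$. So its contribution to $|\partial X_\theta|$ is
$$
\sum_{u\in X}(2s(u)-d)\le\sum_{u\in\{00,11\}^d}|2s(u)-d|\le2^d\sqrt d,
$$
by the Cauchy--Schwarz inequality. Thus $|\partial X_\theta|\le2^\ell\sqrt\ell$, and the lemma follows from \eqref{eq:count}.
\end{proof}

We now choose a marking that is large and meets few stranded triples.

\begin{lemma}\label{lem:clean}
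Let $W\subseteq B^m$ be free, and let $c\in[m]$. There are a partial injection $\pi$ of $B$ and a set $W'\subseteq W$ such that:
\begin{itemize}
\item[(a)] $\pi$ has cost at most $16$ and is defined on at least $2^{-12}|B|$ words;
\item[(b)] $|W\setminus W'|\le512\,\ell^{-3/2}|B|^m$;
\item[(c)] if $\z\in W'$ and $z_c$ is in the domain of $\pi$, then there is a $v\ne\pi(z_c)$ with $\pi(z_c)\to v$ such that replacing $z_c$ by $v$ turns $\z$ into a member of $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Independently for each $u\in\S^\ell$, draw each index $q\in[\ell/2]$ with probability $1/(4\ell)$, and no index with the remaining probability $7/8$. Call $u$ a \emph{candidate} if it draws one of its sites, and let $q(u)$ be that site. The expected number of candidates is $2^\ell/32$. Let $U$ consist of the candidates that do not share their image with another candidate under any of the maps \eqref{eq:four}. This is a marking. Let $\pi$ be the associated map of Lemma~\ref{lem:pi}.

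For each of the four maps, an image and a site together determine the original word. So, given that $u$ is a candidate with a specified site, the probability that $u\notin U$ is at most $4\cdot(\ell/2)/(4\ell)=1/2$. Hence $\mathbb E|U|\ge2^\ell/64$. Since $|U|\le2^\ell$, we have $|U|\ge2^{\ell-7}$ with probability at least $1/128$. In that event (a) holds, by \eqref{eq:G} and $|B|=4^{\ell+1}$.

Fixing all blocks but the $c$th splits $W$ into $|B|^{m-1}$ fibres, each a free subset of $B$. Form $W'$ by removing every $\z$ for which $z_c=u\,0\,w\,1$ with $u\in U$, $w\in G$ and $(u,q(u),w)$ stranded in the fibre of $\z$. Then (c) holds by definition. By Lemma~\ref{lem:stranded}, the expected number of words removed is at most
$$
|B|^{m-1}\cdot\frac{32\cdot4^\ell}{\sqrt\ell}\cdot\frac1{4\ell}=2\,\ell^{-3/2}|B|^m.
$$
By Markov's inequality, (b) fails with probability at most $1/256$. Some outcome therefore satisfies (a), (b) and (c).
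\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

We may assume that $N$ is large. Put $m=\lceil2^{18}\ln N\rceil$, and let $\ell$ be the largest even integer with $m(2\ell+2)\le N$. Given a free subset of $\S^N$ of density $\delta$, fix its last $N-m(2\ell+2)$ bits so as to obtain a free set $W_0\subseteq B^m$ with $|W_0|\ge\delta|B|^m$.

For $c=1,\ldots,m$ in turn, apply Lemma~\ref{lem:clean} to $W_{c-1}$ and $c$. This gives maps $\pi_1,\ldots,\pi_m$ and sets $W_0\supseteq W_1\supseteq\cdots\supseteq W_m$.

Suppose that $W_m$ satisfies \eqref{eq:large} with $r=16$ and $\gamma=2^{-12}$. Take $\y,\z\in W_m$ and $J\ne\emptyset$ from Lemma~\ref{lem:rank}. We alter the blocks $z_c$, $c\in J$, in decreasing order of $c$. When $c$ is reached, the current word lies in $W_c$, and its $c$th block is still $z_c$. By Lemma~\ref{lem:clean}(c), we can replace this block by some $v_c$ with
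$$
y_c=\pi_c(z_c)\to v_c,\qquad v_c\ne y_c,
$$
and obtain a word in $W_{c-1}$. That word lies in $W_{c'}$ for every $c'<c$, so the process can continue. It ends with a word $\tilde\z\in W_0$ such that $\tilde\z\ne\y$ and, by (F1), $\y\to\tilde\z$. This contradicts the freeness of $W_0$.

So \eqref{eq:large} fails for $W_m$. Since $(1-2^{-12}/17)^m\le N^{-3}$, Lemma~\ref{lem:clean}(b) gives
$$
\delta\le512\,m\,\ell^{-3/2}+(16m+1)N^{-3}=O\bigl(N^{-3/2}\log^{5/2}N\bigr).
$$
This proves Proposition~\ref{prop:free}, and with it Theorem~\ref{thm:D}. \qed

\section{An Upper Bound on $M(n,t)$}\label{sec:M}

Let $V(a,t)=\sum_{j=0}^t\binom aj$. The following theorem contains Conjectures~3.1 and~4.1 of \cite{KZ13}.

\begin{theorem}\label{thm:M}
For all positive integers $n,t$ and all $\x\in\S^n$,
\begin{equation}\label{eq:cover}
\sum_{\y\in\Phi_t(\x)}\frac1{|\Phi_t(\y)|}\ \ge\ \sum_{\y\in\Phi_t(\x)}\frac1{V(\om(\y'),t)}\ \ge\ 1.
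\end{equation}
Consequently,
\begin{equation}\label{eq:Mnt}
M(n,t)\le2\sum_{\om=0}^{n-1}\binom{n-1}{\om}\frac1{V(\om,t)}\le\sum_{\y\in\S^n}\frac1{|\Phi_t(\y)|}.
\end{equation}
\end{theorem}

The point is that a merge lowers the weight of the derivative by $2$, and so raises the corresponding term of the sum. We show that this makes up for the subsets of $\supp(\x')$ that are not grain patterns. The estimates we need are proved in Appendix~A.

\begin{lemma}\label{lem:binom}
Let $t\ge1$ and $\om\ge0$ be integers. Put $\xi=1$ if $\om\le3t$, and $\xi=2t/(\om-t)$ if $\om>3t$.
\begin{itemize}
\item[(a)] $V(a,t)\ge(1+\xi)\,V(a-2,t)$ for $2\le a\le\om$.
\item[(b)] If $\om>3t$, then $\xi^d\binom{\om}{s+d}\ge\binom\om s$ for $0\le d<s\le t$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Since $|\Phi_t(\y)|\le V(\om(\y'),t)$, the first inequality in \eqref{eq:cover} and the second in \eqref{eq:Mnt} hold term by term. Summing the second inequality in \eqref{eq:cover} over the words $\x$ of a $t$-grain-correcting code gives the first in \eqref{eq:Mnt}, because the sets $\Phi_t(\x)$ are disjoint and $2\binom{n-1}\om$ words have a derivative of weight $\om$. So only the second inequality in \eqref{eq:cover} needs proof.

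Let $Z=\supp(\x')$ and $\om=|Z|$, and take $\xi$ from Lemma~\ref{lem:binom}. For a grain pattern $E\subseteq Z$, let $k(E)$ be the number of $j\in E$ with $j+1\in Z$. The derivative of $\phi_E(\x)$ has weight at most $\om-2k(E)$. Applying Lemma~\ref{lem:binom}(a) $k(E)$ times, we get
$$
\sum_{\y\in\Phi_t(\x)}\frac1{V(\om(\y'),t)}\ge\frac{\Gamma}{V(\om,t)},\qquad\text{where}\quad\Gamma=\sum_E(1+\xi)^{k(E)},
$$
and $E$ runs over the grain patterns in $Z$ of size at most $t$. We must show that $\Gamma\ge V(\om,t)$.

Split an arbitrary set $S\subseteq Z$ into maximal intervals of consecutive integers, and let $E(S)$ consist of the first, third, fifth, \dots\ elements of each interval. This is a grain pattern. Its size $e(S)$ is the largest size of a subset of $S$ with no two consecutive elements. Hence $e(S)\ge|S|/2$, and adding an element to $S$ raises $e(S)$ by $0$ or $1$.

For a given grain pattern $E\subseteq Z$, the sets $S$ with $E(S)=E$ are exactly those obtained by adding to $E$ some of the $k(E)$ elements $j+1\in Z$ with $j\in E$. By the binomial theorem,
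\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{S\subseteq Z:\ e(S)\le t}\xi^{\,|S|-e(S)}.
\end{equation}
If $\om\le3t$, then $\xi=1$ and the sum includes every $S$ with $|S|\le t$, so $\Gamma\ge V(\om,t)$.

Suppose that $\om>3t$. As in Lubell's proof of Sperner's theorem \cite{Lub66}, order $Z$ uniformly at random and let $S_i$ consist of its first $i$ elements. Since $S_i$ is a uniformly random $i$-subset of $Z$, \eqref{eq:Gamma} becomes
$$
\Gamma=\mathbb E\sum_{i:\ e(S_i)\le t}\binom\om i\,\xi^{\,i-e(S_i)}.
$$
Fix the ordering. The index $i=0$ contributes $1$ to the sum. For each $s\in[t]$, there is a first index $i$ with $e(S_i)=s$, and it satisfies $s\le i\le2s-1$. By Lemma~\ref{lem:binom}(b), this index contributes at least $\binom\om s$. The sum is thus at least $V(\om,t)$ for every ordering.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:D} cannot be obtained by a covering argument like that of Section~\ref{sec:M}. Suppose that no two of the words $\x_0,\ldots,\x_k$ can belong to the same detecting code, and list them so that $\sigma(\x_i')$ decreases. Then $\x_j\in\Phi_t(\x_i)$ for $i<j$. The set $E_i$ of positions in which $\x_i$ differs from $\x_0$ is a grain pattern disjoint from $\supp(\x_i')$, so $E_i\subsetneq E_j$ for $i<j$. Hence $k\le n/2$. Any fractional covering of $\S^n$ by such cliques therefore has total weight at least $2^n/(n/2+1)$.

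The value $\frac32\log_2n+O(\log\log n)$ for detecting all errors in a binary word is unchanged if grains may be longer than two cells, or if length-two grains may overlap as in \cite{SR14}, \cite{GYD15}. These models allow all the patterns considered here, so Theorem~\ref{thm:D} applies. Their errors only move $1$s of the derivative to the right or delete them, so the proof of Proposition~\ref{prop:lower} applies too.

Several questions remain open. We do not know whether the factor $(\log_2t)^{5/2}$ in Theorem~\ref{thm:D} can be removed. The theorem determines the leading term of the redundancy only when $t=n^{1-o(1)}$. For smaller $t$, fixing $\om(\x')$ modulo $2t+1$ and $\sigma(\x')$ modulo $t+1$ gives redundancy $2\log_2t+O(1)$, and it would be interesting to know whether the coefficient $2$ is optimal for $t\le\sqrt n$. Finally, Theorem~\ref{thm:M} makes unconditional the rate bound that Kashyap and Z\'emor derived from their stronger conjecture. We claim no improvement on the later asymptotic bounds of \cite{SR15}, and the optimal rate of codes correcting a small positive fraction of grain errors is still unknown.

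\section*{Appendix A}

We prove Lemma~\ref{lem:binom}. Note that $\xi\le1$, and that $\xi\le2t/(a-t)$ whenever $t<a\le\om$.

(a)\ Put $b_j=\binom{a-2}{j}$, with $b_{-1}=0$ and $V(a-2,-1)=0$. Two applications of Pascal's rule give $V(a,t)=V(a-2,t)+2V(a-2,t-1)+V(a-2,t-2)$. Hence
\begin{align*}
V(a,t)-(1+\xi)V(a-2,t)&=(2-\xi)V(a-2,t-1)+V(a-2,t-2)-\xi b_t\\
&\ge2(b_{t-1}+b_{t-2})-\xi(b_t+b_{t-1})\\
&=2\binom{a-1}{t-1}-\xi\binom{a-1}{t}.
\end{align*}
If $a\le t$, the last binomial coefficient vanishes. Otherwise the expression equals $\binom{a-1}{t-1}\bigl(2-\xi\,\frac{a-t}{t}\bigr)$, which is non-negative.

(b)\ We may assume that $d\ge1$. The ratio $\binom\om{s+d}\big/\binom\om s$ is the product of $(\om+1-i)/i$ over $i=s+1,\ldots,s+d$. These indices are symmetric about $\mu=s+(d+1)/2$, and $\mu\le3t/2\le\om+1-\mu$. The factors at $i=\mu\pm h$ therefore have product
$$
\frac{(\om+1-\mu)^2-h^2}{\mu^2-h^2}\ge\Bigl(\frac{\om+1-\mu}{\mu}\Bigr)^2.
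$$
It follows that the ratio is at least $\bigl(\frac{\om+1-\mu}{\mu}\bigr)^d\ge\bigl(\frac{2\om-3t}{3t}\bigr)^d$. Finally,
$$
\xi\cdot\frac{2\om-3t}{3t}=\frac{4\om-6t}{3\om-3t}\ge1,
$$
because $\om\ge3t$. \qed

\begin{thebibliography}{99}

\bibitem{Alo98} N.~Alon, ``On the capacity of digraphs,'' \emph{European J.\ Combin.}, vol.~19, pp.~1--5, 1998.

\bibitem{Blo93} A.~Blokhuis, ``On the Sperner capacity of the cyclic triangle,'' \emph{J.\ Algebraic Combin.}, vol.~2, pp.~123--124, 1993.

\bibitem{CFGLS93} A.R.~Calderbank, P.~Frankl, R.L.~Graham, W.-C.W.~Li and L.A.~Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{J.\ Algebraic Combin.}, vol.~2, pp.~31--48, 1993.

\bibitem{GYD15} R.~Gabrys, E.~Yaakobi and L.~Dolecek, ``Correcting grain-errors in magnetic media,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~61, no.~5, pp.~2256--2272, 2015.

\bibitem{Hae79} W.~Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~25, no.~2, pp.~231--232, 1979.

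\bibitem{KZ13} N.~Kashyap and G.~Z\'emor, ``Upper bounds on the size of grain-correcting codes,'' arXiv:1302.6154, 2013.

\bibitem{KK12} A.A.~Kulkarni and N.~Kiyavash, ``Non-asymptotic upper bounds for deletion correcting codes,'' arXiv:1211.3128, 2012.

\bibitem{Lub66} D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J.\ Combin.\ Theory}, vol.~1, p.~299, 1966.

\bibitem{MBK11} A.~Mazumdar, A.~Barg and N.~Kashyap, ``Coding for high-density recording on a 1-D granular magnetic medium,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~57, no.~11, pp.~7403--7417, 2011.

\bibitem{SS65} A.~S\'ark\"ozy and E.~Szemer\'edi, ``\"Uber ein Problem von Erd\H{o}s und Moser,'' \emph{Acta Arith.}, vol.~11, pp.~205--208, 1965.

\bibitem{SR14} A.~Sharov and R.M.~Roth, ``Bounds and constructions for granular media coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~60, no.~4, 2014.

\bibitem{SR15} A.~Sharov and R.M.~Roth, ``New bounds and constructions for granular media coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~61, no.~8, 2015.

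\bibitem{Sta80} R.P.~Stanley, ``Weyl groups, the hard Lefschetz theorem, and the Sperner property,'' \emph{SIAM J.\ Algebraic Discrete Methods}, vol.~1, pp.~168--184, 1980.

\bibitem{Val79} L.G.~Valiant, ``Completeness classes in algebra,'' \emph{Proc.\ 11th ACM Symp.\ Theory of Computing}, pp.~249--261, 1979.

\end{thebibliography}

\end{document}
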